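# A short proof of the fixed point theorem for the spectral value set iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi, Gürbüzbalaban, and Overton [*SIAM J. Matrix Anal. Appl.*, 34 (2013), pp. 709–737] approximate the $H_\infty$ norm of a system $(A,B,C,D)$ using an iteration on rank-one perturbations of norm $\varepsilon$, where $\varepsilon\|D\|<1$. Their main theorem characterizes its fixed points by singular vectors of the transfer matrix. We give a short, self-contained proof. It rests on one observation: the linear equations that characterize a fixed point also cancel the matrix inverse in the perturbed system matrix. No Lagrange multipliers, perturbation theory, or Sherman–Morrison–Woodbury formula are needed. The proof also shows that the eigenvalue at a fixed point is never an eigenvalue of $A$, and that the simplicity hypothesis in the converse half of the theorem can be dropped.

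**Key words.** $H_\infty$ norm, spectral value sets, transfer matrix, rank-one perturbations, fixed points

**AMS subject classifications.** 93B40, 93B60, 65F15, 15A18

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$, and $D\in\mathbb C^{m\times p}$ define the linear system

$$\dot x=Ax+Bu,\qquad y=Cx+Du .$$

Its transfer matrix, and the system matrix produced by the feedback $u=Ey$, are

$$G(\lambda)=C(\lambda I-A)^{-1}B+D,\qquad M(E)=A+BE(I-DE)^{-1}C .$$

Norms are 2-norms, $\sigma(\cdot)$ is the spectrum, and $\mathbb R^{++}$ is the set of positive reals. Throughout the paper,

$$\varepsilon>0\qquad\text{and}\qquad\varepsilon\|D\|<1 .$$

The *spectral value set* $\sigma_\varepsilon$ is the union of the spectra $\sigma(M(E))$ over $\|E\|\le\varepsilon$. For stable $A$, the $H_\infty$ norm of $G$ is determined by the values of $\varepsilon$ for which $\sigma_\varepsilon$ reaches the imaginary axis [7].

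To locate rightmost points of $\sigma_\varepsilon$, Guglielmi, Gürbüzbalaban, and Overton [4] iterate on perturbations $\varepsilon uv^*$ with unit vectors $u,v$, extending a method for pseudospectra [5]. Their main result, [4, Theorem 3.2], links the fixed points of this iteration to the first-order condition for a rightmost point,

$$\|G(\lambda)\|=\varepsilon^{-1},\qquad v^*C(\lambda I-A)^{-2}Bu\in\mathbb R^{++}, \tag{1.1}$$

where $u,v$ are right and left singular vectors for the largest singular value of $G(\lambda)$. The iteration is also the basis of the algorithm in [8], and fixed points of related iterations for pseudospectra are studied in [1].

The only earlier proof of this theorem that we know is the original one. It has two ingredients. The first is a correspondence between eigenvectors and singular vectors [4, Theorem 2.9], obtained by exchanging the factors of two matrix products and applying the Sherman–Morrison–Woodbury formula. The second is an analysis of the step of the iteration by Lagrange multipliers and the Cauchy–Riemann equations [4, section 3.1].

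Our proof uses neither. It starts from the output equations (2.3) below, which in [4] are a conclusion of the correspondence or an extra hypothesis in its converse. If they are imposed first, the inverse in $M(E)$ cancels, and the correspondence takes two lines. The step of the iteration is itself the solution of these equations, up to scaling.

The equations are not new. They appear in [4], and together with the state equations (2.2) they underlie the Hamiltonian test for singular values in [2]. The vectors $(I-DE)^{-1}Cx$ and $(I-ED)^{-*}B^*y$ that we use also occur in the gradient formula of [3] for real perturbations.

Section 2 treats eigenvectors and singular vectors, and section 3 treats the iteration. **The whole proof of the main theorem consists of Lemma 2.1, Lemma 3.1, and the two paragraphs following Theorem 3.4.** The remaining statements give short proofs of the results that support it in [4]. No result from [4] is assumed.

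## 2. Spectral value sets

If $\|E\|\le\varepsilon$, then $I-DE$ and $I-ED$ are invertible. Since $(I-ED)E=E(I-DE)$,

$$M(E)=A+BE(I-DE)^{-1}C=A+B(I-ED)^{-1}EC. \tag{2.1}$$

From now on $u\in\mathbb C^p$ and $v\in\mathbb C^m$ are unit vectors and $E=\varepsilon uv^*$, so that $Ev=\varepsilon u$ and $E^*u=\varepsilon v$. For $\lambda\in\mathbb C$ and $x,y\in\mathbb C^n$, consider the *state*, *output*, *eigenvector*, and *singular vector* equations, in that order:

$$(\lambda I-A)x=\varepsilon Bu,\qquad (\lambda I-A)^*y=\varepsilon C^*v, \tag{2.2}$$

$$Cx+\varepsilon Du=v,\qquad B^*y+\varepsilon D^*v=u, \tag{2.3}$$

$$M(E)x=\lambda x,\qquad M(E)^*y=\bar\lambda y, \tag{2.4}$$

$$\varepsilon G(\lambda)u=v,\qquad \varepsilon G(\lambda)^*v=u. \tag{2.5}$$

**Lemma 2.1.**

(i) *If (2.3) holds, then $Cx\ne0$, $B^*y\neq0$, and (2.2) is equivalent to (2.4).*

(ii) *If $\lambda\notin\sigma(A)$ and (2.2) holds, then (2.3) is equivalent to (2.5), and*

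$$y^*x=\varepsilon^2\,v^*C(\lambda I-A)^{-2}Bu. \tag{2.6}$$

*Proof.* (i) Equations (2.3) say that $Cx=(I-DE)v$ and $B^*y=(I-ED)^*u$. These vectors are nonzero, and inserting them in (2.1) gives

$$M(E)x=Ax+\varepsilon Bu,\qquad M(E)^*y=A^*y+\varepsilon C^*v .$$

(ii) Substitute $x=\varepsilon(\lambda I-A)^{-1}Bu$ and $y=\varepsilon(\lambda I-A)^{-*}C^*v$ in (2.3) and in $y^*x$. ∎

This yields the correspondence of [4, Theorem 2.9] in full.

**Theorem 2.2.** *Let $\lambda\notin\sigma(A)$. If (2.5) holds, then the vectors $x,y$ defined by (2.2) are nonzero and satisfy (2.3), (2.4), and*

$$u=(I-\varepsilon^2D^*D)^{-1}(B^*y+\varepsilon D^*Cx),\qquad v=(I-\varepsilon^2DD^*)^{-1}(Cx+\varepsilon DB^*y).$$

*Conversely, nonzero vectors $x,y$ satisfying (2.4) can be scaled so that (2.2) holds and*

$$v^*(Cx+\varepsilon Du)=1,\qquad u^*(B^*y+\varepsilon D^*v)=1 .$$

*If the scaled vectors satisfy (2.3), then (2.5) holds.*

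*Proof.* For the first part, apply Lemma 2.1(ii), then Lemma 2.1(i), and solve (2.3) for $u$ and $v$.

For the converse, put $z=(I-DE)^{-1}Cx$. Then $0\ne(\lambda I-A)x=BEz=(v^*z)\,\varepsilon Bu$, so we can scale $x$ to make $v^*z=1$. This gives the first equation of (2.2), and $z=Cx+DEz=Cx+\varepsilon Du$. The same argument applies to $y$, with $(I-ED)^{-*}B^*y$ in place of $z$. The last assertion is Lemma 2.1(ii). ∎

We also recover the standard description of $\sigma_\varepsilon$; see [7, Theorem 5.2.9] and [4, Theorem 2.1].

**Corollary 2.3.** *A point $\lambda\notin\sigma(A)$ lies in $\sigma_\varepsilon$ if and only if $\|G(\lambda)\|\ge\varepsilon^{-1}$.*

*Proof.* If $\xi=\|G(\lambda)\|^{-1}\le\varepsilon$, apply Theorem 2.2 with $\xi$ in place of $\varepsilon$. Conversely, let $M(E')x=\lambda x$ with $x\ne0$ and $\|E'\|\le\varepsilon$, and put $z=(I-DE')^{-1}Cx$. Then $x=(\lambda I-A)^{-1}BE'z$, so $z\neq0$ and $z=Cx+DE'z=G(\lambda)E'z$. Hence $\varepsilon\|G(\lambda)\|\ge1$. ∎

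### 2.1. Locally rightmost points

The necessity of (1.1) is proved in [4, Lemma 2.21] by differentiating the largest singular value. That proof assumes that this singular value and the eigenvalue $\lambda$ of $M(E)$ are both simple. The classical local expansion behind the boundary Schwarz lemma gives the result without either assumption. For pseudospectra, a regularity result of this kind was obtained in [6].

**Proposition 2.4.** *Let $\lambda\notin\sigma(A)$ be a locally rightmost point of $\sigma_\varepsilon$. Then (1.1) holds for every pair $u,v$ of unit right and left singular vectors for the largest singular value of $G(\lambda)$.*

*Proof.* By Corollary 2.3, $\|G(\mu)\|<\varepsilon^{-1}$ for all $\mu$ near $\lambda$ with $\operatorname{Re}\mu>\operatorname{Re}\lambda$. By continuity, $\|G(\lambda)\|=\varepsilon^{-1}$. The analytic function $h(\mu)=\varepsilon v^*G(\mu)u$ therefore has $h(\lambda)=1$, and $\operatorname{Re}h(\mu)<1$ for those $\mu$.

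Write $h(\mu)=1+a(\mu-\lambda)^k+\cdots$ with $a\ne0$ and $k\geq1$. Then $\operatorname{Re}(ae^{\mathrm ik\theta})\le0$ for all $|\theta|<\pi/2$. An arc of length $k\pi$ lies in a half-circle only if $k=1$, and then $a$ must be real and negative. Finally, $a=h'(\lambda)=-\varepsilon v^*C(\lambda I-A)^{-2}Bu$. ∎

## 3. The iteration for the spectral value set abscissa and radius

### 3.1. The basic step

Given nonzero $b\in\mathbb C^p$ and $c\in\mathbb C^m$, put

$$\tilde b=(I-\varepsilon^2D^*D)^{-1}b,\qquad \tilde c=(I-\varepsilon^2DD^*)^{-1}c,\qquad 
\rho=\left(\frac{\|\tilde b\|^2-\|\varepsilon D\tilde b\|^2}{\|\tilde c\|^2-\|\varepsilon D^*\tilde c\|^2}\right)^{1/2}.$$

The step of the iteration, as given in [4, (3.14)–(3.19)], is

$$u_+=\beta(\tilde b+\rho\varepsilon D^*\tilde c),\qquad v_+=\beta(\rho\tilde c+\varepsilon D\tilde b),\qquad \beta=\|\tilde b+\rho\varepsilon D^*\tilde c\|^{-1}. \tag{3.1}$$

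We need only the following description of it. The calculation is the one that ends [4, section 3.1], read as a uniqueness statement.

**Lemma 3.1.** *The pair $(u_+,v_+)$ is the unique pair of unit vectors $(u,v)$ such that*

$$u-\varepsilon D^*v=\beta b,\qquad v-\varepsilon Du=\gamma c\qquad\text{for some }\beta,\gamma>0. \tag{3.2}$$

*Proof.* Since $\varepsilon\|D\|<1$, for given $\beta,\gamma>0$ the linear system (3.2) has exactly one solution, which is nonzero. Substitution shows that it is $u=\beta\tilde b+\gamma\varepsilon D^*\tilde c$, $v=\gamma\tilde c+\beta\varepsilon D\tilde b$. The cross terms in the two squared norms agree, so

$$\|u\|^2-\|v\|^2=\beta^2\big(\|\tilde b\|^2-\|\varepsilon D\tilde b\|^2\big)-\gamma^2\big(\|\tilde c\|^2-\|\varepsilon D^*\tilde c\|^2\big).$$

Both brackets are positive. Hence $\|u\|=\|v\|$ exactly when $\gamma=\rho\beta$, and the common norm is then one exactly when $\beta$ is as in (3.1). ∎

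In [4] the step is derived by maximizing $\operatorname{Re}\,[\,b^*uv^*c/(1-\varepsilon v^*Du)\,]$ over unit vectors. This objective equals $\varepsilon^{-1}\operatorname{Re}\,b^*E(I-DE)^{-1}c$, because $v^*(I-DE)=(1-\varepsilon v^*Du)v^*$. Completing a square shows that the step may equally be defined in that way. In fact it is optimal among perturbations of every rank.

**Proposition 3.2.** *The matrix $\varepsilon u_+v_+^*$ maximizes $\operatorname{Re}\,b^*E'(I-DE')^{-1}c$ over $\|E'\|\le\varepsilon$. It is the only maximizer of the form $\varepsilon u'v'^*$ with unit vectors $u',v'$.*

*Proof.* Write $(u,v)=(u_+,v_+)$, with $\beta,\gamma$ as in (3.2). Put $z=\gamma(I-DE')^{-1}c$ and $w=E'z/\varepsilon$. Then $\|w\|\le\|z\|$, $z=\gamma c+\varepsilon Dw$, and the objective is $(\varepsilon/\gamma)\operatorname{Re}b^*w$. For $E'=\varepsilon uv^*$, (3.2) gives $z=v$ and $w=u$.

For general $E'$, (3.2) gives $z-v=\varepsilon D(w-u)$ and hence $\beta b^*(w-u)=u^*(w-u)-v^*(z-v)$. Since $\|u\|=\|v\|=1$,

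$$2\beta\operatorname{Re}b^*(w-u)=\|w\|^2-\|z\|^2-\|w-u\|^2+\|z-v\|^2\le-(1-\varepsilon^2\|D\|^2)\|w-u\|^2 .$$

Thus $\varepsilon uv^*$ is a maximizer, and every maximizer has $w=u$ and $z=v$, so that $E'v=\varepsilon u$. For $E'=\varepsilon u'v'^*$ this forces $|v'^*v|=1$ and $u'v'^*=uv^*$. ∎

### 3.2. Fixed points

We follow the conventions of [4]. *The rightmost eigenvalue* is the one of largest real part, with ties broken by largest imaginary part. A simple eigenvalue with right and left eigenvectors $x,y$ is *observable* if $Cx\ne0$ and *controllable* if $B^*y\ne0$. Unit vectors $\hat x,\hat y$ are *RP-compatible* if $\hat y^*\hat x\in\mathbb R^{++}$.

**Definition 3.3.** Suppose that the rightmost eigenvalue of $M(\varepsilon uv^*)$ is simple, controllable, and observable, and let $\hat x,\hat y$ be RP-compatible right and left eigenvectors for it. The map $\mathcal T_\varepsilon$ sends $(u,v)$ to the pair (3.1) computed from $b=B^*\hat y$ and $c=C\hat x$. The pair $(u,v)$ is a *fixed point* if $\mathcal T_\varepsilon$ is defined there and $u_+v_+^*=uv^*$, that is, if $(u_+,v_+)$ is a unimodular multiple of $(u,v)$.

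The pair $(\hat x,\hat y)$ is unique up to a common unimodular factor. This factor multiplies $(u_+,v_+)$ in the same way, so it does not affect the definition.

The following is the main theorem. It contains [4, Theorem 3.2].

**Theorem 3.4.** *Let $\varepsilon>0$ and $\varepsilon\|D\|<1$, let $u,v$ be unit vectors, and put $E=\varepsilon uv^*$.*

(a) *Suppose that $(u,v)$ is a fixed point of $\mathcal T_\varepsilon$, and let $\lambda$ be the rightmost eigenvalue of $M(E)$. Then*

$$\lambda\notin\sigma(A),\quad \varepsilon G(\lambda)u=v,\quad \varepsilon G(\lambda)^*v=u,\quad v^*C(\lambda I-A)^{-2}Bu\in\mathbb R^{++}. \tag{3.3}$$

*In particular, $\varepsilon^{-1}$ is a singular value of $G(\lambda)$, and if it is the largest one, then $\lambda,u,v$ satisfy (1.1).*

(b) *Conversely, suppose that $\lambda,u,v$ satisfy (3.3), as they do when $\lambda\notin\sigma(A)$ and the first-order condition (1.1) holds. Then $\lambda$ is a simple, controllable, and observable eigenvalue of $M(E)$. If it is the rightmost eigenvalue, then $(u,v)$ is a fixed point of $\mathcal T_\varepsilon$.*

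*Proof.* (a) Choose the unimodular factor in $(\hat x,\hat y)$ so that $(u_+,v_+)=(u,v)$. By Lemma 3.1, the eigenvectors $x=\gamma\hat x$ and $y=\beta\hat y$ satisfy (2.3), and $y^*x\in\mathbb R^{++}$. By Lemma 2.1(i) they satisfy (2.2). Lemma 2.1(ii) now gives (3.3), once we check that $\lambda\notin\sigma(A)$. Suppose that $Az=\lambda z$ with $z\ne0$. Then $\varepsilon v^*Cz=y^*(\lambda I-A)z=0$, so $ECz=0$, and $M(E)z=\lambda z$ by (2.1). As $\lambda$ is simple, $x$ is a multiple of $z$, so $v^*Cx=0$. This contradicts (2.3), which gives $v^*Cx=1-\varepsilon v^*Du\ne0$.

(b) Define $x,y$ by (2.2). Lemma 2.1(ii) gives (2.3) and $y^*x\in\mathbb R^{++}$. By Lemma 2.1(i), $x$ and $y$ are eigenvectors of $M(E)$ for $\lambda$, with $Cx\ne0$ and $B^*y\ne0$. The eigenspace is spanned by $x$, because $\lambda I-M(E)$ differs from the invertible matrix $\lambda I-A$ by rank at most one. Also, $(M(E)-\lambda I)w=x$ has no solution, because $y^*x\ne0$. So $\lambda$ is simple. Finally, $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$ are RP-compatible, and (2.3) is (3.2) with $b=B^*\hat y$, $c=C\hat x$, $\beta=\|y\|$, and $\gamma=\|x\|$. If $\lambda$ is the rightmost eigenvalue, Lemma 3.1 gives $(u_+,v_+)=(u,v)$. ∎

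**Remark 3.5.** Theorem 3.4 is slightly stronger than the original statement. It proves that $\lambda\notin\sigma(A)$ in (a), which is needed for $G(\lambda)$ to be defined and is left implicit in [4]. In (b), the simplicity of $\lambda$ is a conclusion rather than a hypothesis, and $\varepsilon^{-1}$ need not be the largest singular value. The case $D=0$ is included.

**Remark 3.6.** Let $\lambda\notin\sigma(A)$ be a locally rightmost point of $\sigma_\varepsilon$. By Proposition 2.4 and Theorem 3.4(b), $\lambda$ is a simple eigenvalue of $M(\varepsilon uv^*)$ for every pair $u,v$ of unit singular vectors for the largest singular value of $G(\lambda)$. Hence the second part of [4, Assumption 2.19] always holds. In [4, Remark 2.20] it was left open whether, for general $(A,B,C,D)$, it follows from the first part.

### 3.3. The spectral value set radius

For discrete-time systems, the iteration in [4] selects an eigenvalue $\lambda$ of largest modulus and normalizes its eigenvectors so that $\lambda\,\hat y^*\hat x\in\mathbb R^{++}$. Theorem 3.4 holds for this iteration with "outermost" in place of "rightmost" and

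$$\lambda\,v^*C(\lambda I-A)^{-2}Bu\in\mathbb R^{++}$$

in place of the last condition in (1.1) and (3.3). The proof is the same, with $\lambda y^*x\in\mathbb R^{++}$ in place of $y^*x\in\mathbb R^{++}$ throughout.

## 4. Open questions

Theorem 3.4 describes the fixed points but does not say which of them attract the iteration. We have not addressed the convergence questions in [4, section 6], or the conjecture made there that only locally rightmost points correspond to attractive fixed points. The inequality in Proposition 3.2 gives a lower bound on the first-order gain of a step, and it would be interesting to know whether this helps with those questions.
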